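\documentclass{llncs}
\usepackage{amsmath,amssymb,paralist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ET}{\mathsf{ET}}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\Put}{\mathrm{Put}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\Han}{\mathrm{Han}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Tight Degree Bounds for Positivstellensatz Termination Proofs of Bounded Probabilistic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chatterjee, Fu and Goharshady prove termination of nondeterministic probabilistic programs by synthesizing polynomial ranking supermartingales through the theorems of Putinar, Schm\"udgen and Handelman. Their method is semi-complete: on a class of compact loops, it finds such a supermartingale at some unknown degree, provided that one exists. We determine the worst-case degree that the method needs on polynomial programs with bounded invariants. Suppose that the expected termination time from every configuration stays at most $T$ when an adversary perturbs each guard and each step by $\delta$. Then the two semidefinite variants succeed at degree $O(\delta^{-1}\log T)$, and the linear-programming variant at degree $O(\delta^{-2}\log T)$. The constants depend only on the number of variables and on the degrees and coefficient sizes of the input. One-variable affine programs show that both bounds are optimal in $\delta$ and $T$. Replacing $T$ by $T/\gamma$ gives the optimal degree for bounding the expected termination time by its perturbed value plus $\gamma$.
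\end{abstract}

\section{Introduction}

\noindent{\em Probabilistic Programs.}
We consider imperative programs over the reals with polynomial guards and assignments, random sampling and demonic choice. The standard termination argument for them is a \emph{ranking supermartingale}, a non-negative function of the configuration whose expected value drops by at least one at each step~\cite{CS13,FH15}. Its initial value bounds the expected termination time.

\smallskip\noindent{\em The Degree Question.}
Chatterjee, Fu and Goharshady~\cite{CFG16} search for polynomial ranking supermartingales (pRSMs) by semidefinite or linear programming. Their algorithm fixes a degree and requires each inequality to have a Positivstellensatz representation of that degree. The degree determines the size of the convex program. We ask which degree suffices for a terminating program, and how the answer depends on the Positivstellensatz.

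\smallskip\noindent{\em Previous Results.}
\begin{compactitem}
\item \emph{Completeness.} The algorithm of~\cite{CFG16} is sound. It is also shown there to be semi-complete on single loops with a compact guard, meaning that it eventually finds a pRSM if one exists. Complete proof rules for probabilistic termination are known~\cite{MS25}, but on unbounded state spaces the certificates cannot always be polynomial~\cite{KMMS25}. Neumann, Ouaknine and Worrell~\cite{NOW20} prove that a deterministic single-path polynomial loop with a compact guard terminates iff it has a polynomial ranking function. Xue~\cite{Xue26} proves that sum-of-squares synthesis is complete for strict reach-avoid bounds in bounded stochastic systems with uniformly absolutely continuous transitions; see also~\cite{AGR25}. These completeness statements are qualitative.
\item \emph{Degree Bounds.} Degree bounds are known for Lyapunov functions~\cite{PP12,ZZG26}, and for continuous-time control and exit problems~\cite{KHJ17,STL24}. The general recipe of~\cite{KHJ17,STL24} approximates a value function by a polynomial and then applies an effective Positivstellensatz. In the worst case, the second step costs a power of the inverse relative positivity margin. Optimal bounds for it have recently been announced~\cite{B26} (see also~\cite{ZG26}), and a power is needed even on the cube. A pRSM of height $T$ that drops by one has relative margin about $1/T$, so this recipe leads to bounds polynomial in $T$.
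\end{compactitem}

\smallskip\noindent{\em Our Contributions.}
All results assume bounded invariants. Let $T$ bound the expected termination time from all configurations when guards and steps are adversarially perturbed by $\delta$.
\begin{compactenum}
\item \emph{Upper Bounds.} For any control flow and any bounded sampling distributions, the algorithm of~\cite{CFG16} succeeds at degree
\[
O\big(\delta^{-1}\ln(2T/\gamma)\big)\ \text{(Putinar, Schm\"udgen)},\qquad
O\big(\delta^{-2}\ln(2T/\gamma)\big)\ \text{(Handelman)}.
\]
The bound it returns exceeds the perturbed expected time by at most $\gamma$ (Theorem~\ref{thm:upper}). We do not assume that a pRSM exists.
\item \emph{Matching Lower Bounds.} Both bounds are optimal in the worst case, in $\delta$, $T$ and $\gamma$ simultaneously (Theorem~\ref{thm:lower}). The first lower bound applies to every pRSM, however its inequalities are proved.
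\item \emph{Consequences.} We characterize the inputs on which the algorithm eventually succeeds (Corollary~\ref{cor:complete}). For finite distributions and finite $T$, a degree polynomial in $1/\delta$ suffices in fixed dimension, although $T$ can be exponential in $1/\delta$ (Corollary~\ref{cor:finite}). For terminating loops with uniform additive noise and a regular guard, the semidefinite bound of degree $N$ has error $O(\ln N/N)$, which is optimal up to the logarithm (Corollary~\ref{cor:noise}).
\end{compactenum}

\smallskip\noindent{\em Technical Contributions and Novelty.}
Several ingredients are known. Perturbed semantics appear in converse barrier theorems and in robust abstraction~\cite{Rat18,ML22}. Smoothing the value function of a perturbed problem is Krylov's method of shaking the coefficients~\cite{Kry00}. Polynomial kernels are a standard source of effective Positivstellens\"atze~\cite{dKL10,LS23,GdKV25,GdKV26}, and constraints are handled through high powers in~\cite{NS07}.

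The new step is to write down the representation of the drift directly. We use the product of two kernels, one at the current valuation and one at its successor. The Bellman inequality supplies non-negative coefficients for these products. What remains is exponentially small, so $T$ enters only through its logarithm, and no {\L}ojasiewicz inequality is needed.

\smallskip\noindent{\em Organization of the Paper.}
Sections~\ref{sec:prog}--\ref{sec:prsm} define programs, perturbed termination and certificates. Section~\ref{sec:upper} gives the upper bounds and Sect.~\ref{sec:lower} the lower bounds. Full proofs are in the appendices.

\section{Probabilistic Programs}\label{sec:prog}

\subsection{Basic Notations and Concepts}

We write $|x|$ for the maximum norm on $\R^n$, and put $Q=[-1,1]^n$ and $tQ=[-t,t]^n$. For a polynomial $h$, $\|h\|$ is the sum of the absolute values of its coefficients. The Chebyshev polynomial $\Ch_m$ is defined by $\Ch_m(\cos\theta)=\cos m\theta$.

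\subsection{Programs and Rules}

As in~\cite{CFG16}, a program $P$ is a control flow graph with variables $x\in\R^n$, a finite set $L$ of labels, a terminal label $\bot\notin L$ and an initial configuration $(\ell_0,x_0)$. A label is an assignment $x:=f(x,r)$, a probabilistic branch, a demonic branch ($\star$), or a conditional branch on a Boolean combination of polynomial inequalities. Here $f$ is polynomial and $r$ is a fresh sample from a bounded distribution. Every transition takes one step. $\ET(P)$ is the supremum, over measurable schedulers, of the expected number of steps needed to reach $\bot$.

An \emph{invariant} $I$ gives each label a Boolean combination of polynomial inequalities that holds at all reachable configurations. The algorithm of~\cite{CFG16} puts predicates in disjunctive normal form and weakens strict inequalities to non-strict ones. Each disjunct thus becomes a finite set $\Gamma$ of polynomials, read as $\bigwedge_{g\in\Gamma}g\ge0$.

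\begin{definition}[Rules]
A \emph{rule} consists of a label $\ell\in L$, a set $\Gamma$, and a random \emph{outcome} $(\ell',f)$, where $\ell'\in L\cup\{\bot\}$ and $f\colon\R^n\to\R^n$ is polynomial. For each disjunct $\Gamma$ of $I(\ell)$, the input $(P,I)$ has these rules:
\begin{compactitem}
\item a \emph{stop rule} with outcome $(\bot,\mathrm{id})$;
\item at an assignment with successor $\ell'$, a rule with outcome $(\ell',f(\cdot,r))$;
\item at a probabilistic branch, a rule with outcome $(\ell',\mathrm{id})$ for the random successor $\ell'$;
\item at a demonic branch, one rule with outcome $(\ell',\mathrm{id})$ for each successor $\ell'$;
\item at a conditional branch, for each successor $\ell'$ and each disjunct $\Gamma'$ of its guard, one rule with constraints $\Gamma\cup\Gamma'$ and outcome $(\ell',\mathrm{id})$.
\end{compactitem}
\end{definition}

\begin{definition}[Bounded Input]
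$(P,I)$ is \emph{bounded} if every $\Gamma$ contains the polynomials $1\pm x_1,\dots,1\pm x_n$. It has \emph{format} $(n,\Delta,\Lambda)$ if every constraint, and every coordinate of every possible $f$, has degree at most $\Delta$ and norm $\|\cdot\|$ at most $\Lambda$.
\end{definition}

An input whose invariants define bounded sets takes this form after rescaling the variables and adding redundant constraints. \emph{All inputs below are bounded.} Unless stated otherwise, constants in $O(\cdot)$ depend only on the format.

\begin{example}\label{ex:run}
Our running example has parameters $a,p\in(0,\frac12]$ and a sample $r$ with $a\le|r|\le1$.
\begin{verbatim}
1: while x <= -a or x >= a do
2:    if prob(p) then
3:       x := 0
      else
4:       x := r;
5:       if * then  6: skip  else  7: x := a  fi
      fi
   od
\end{verbatim}
We take $x_0=1$ and the invariant $-1\le x\le1$ at every label, so the format is $(1,1,2)$. An iteration takes three steps and is the last one with probability $p$; otherwise it takes five steps. Counting the final test, $\ET(P)=5/p-1$.
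\end{example}

\section{Termination under Perturbation}\label{sec:term}

Let $\delta\in[0,1]$. A rule at $\ell$ is \emph{$\delta$-enabled} at $(\ell,x)$ if $g(x)\ge-\delta$ for all $g\in\Gamma$. This forces $x\in2Q$. In one step of the \emph{perturbed program} $P_\delta$, the scheduler picks a $\delta$-enabled rule, the outcome $(\ell',f)$ is sampled, and the scheduler moves to any $(\ell',z)$ with $|z-f(x)|\le\delta$. The run stops when no rule is $\delta$-enabled, in particular at $\bot$.

\begin{definition}[Perturbed Termination Time]
For $\varphi\ge0$, let
\[
(B_\delta\varphi)(\ell,x)=\max\ \E\Big[\sup_{|z-f(x)|\le\delta}\varphi(\ell',z)\Big],
\]
where the maximum is over the rules $\delta$-enabled at $(\ell,x)$ and $\max\emptyset=0$. Put $V^0_\delta=0$, $V^{m+1}_\delta=B_\delta(1+V^m_\delta)$ and $V_\delta=\lim_mV^m_\delta$. Define
\[
T_\delta=\sup_{\ell,x}V_\delta(\ell,x),\qquad \ET_\delta=\sup_{|y-x_0|\le\delta}V_\delta(\ell_0,y).
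\]
\end{definition}

All these functions are Borel (Appendix~\ref{app:robust}). Monotone convergence gives
\begin{equation}\label{eq:bellman}
V_\delta=B_\delta(1+V_\delta).
\end{equation}

The program $P_0$ is $P$ as the algorithm sees it, with strict inequalities weakened. We say that $P_0$ \emph{terminates everywhere} if it stops almost surely from every configuration under every scheduler.

\begin{remark}[Closed Inputs]\label{rem:closed}
Suppose that the invariants, and the guards of all transitions not leading to $\bot$, contain no strict inequality. This covers the loops for which semi-completeness is shown in~\cite{CFG16}, with the guard written non-strictly. Then the runs of $P_0$ are runs of $P$, possibly cut short. Hence $\ET_0=\ET(P)$, and $P_0$ terminates everywhere if $P$ terminates almost surely from every configuration satisfying $I$.
\end{remark}

Compactness shows that a positive tolerance $\delta$ comes for free (proof in Appendix~\ref{app:robust}).

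\begin{proposition}\label{prop:robust}
If $P_0$ terminates everywhere, then $T_\delta<\infty$ for some $\delta>0$, and $\ET_\delta\to\ET_0$ as $\delta\to0$.
\end{proposition}

\begin{example}\label{ex:pert}
In Example~\ref{ex:run}, let $a=3\delta$. After label~3 the perturbed value satisfies $|x|\le\delta$, so no rule entering the loop is $\delta$-enabled. Hence $V_\delta(1,\cdot)\le5/p-1$ and $\ET_\delta=\ET(P)$. From any other label, a run stops or reaches label~1 within three steps. So $T_\delta\le5/p+2\le6/p$.
\end{example}

\section{Polynomial Ranking Supermartingales and Certificates}\label{sec:prsm}

A \emph{pRSM} is a family of polynomials $\eta(\ell,\cdot)$, with $\eta(\bot,\cdot)=0$, that satisfies two conditions at every non-terminal configuration in $I$: $\eta\ge1$, and each step lowers $\eta$ by at least one in expectation. This is the notion of~\cite{CFG16} with the constants $\epsilon=1$ and $K=-1$ fixed by their algorithm, shifted by one. Their Theorem~1 states that $\ET(P)\le\eta(\ell_0,x_0)$ for every pRSM.

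The algorithm uses one of three cones~\cite{Put93,Sch91,Han88}.
\begin{compactitem}
\item $\Put_N(\Gamma)$ consists of all $\sigma_0+\sum_{g\in\Gamma}\sigma_gg$, where the $\sigma$'s are sums of squares and every term has degree at most $N$.
\item $\Sch_N(\Gamma)\supseteq\Put_N(\Gamma)$ also allows products of members of $\Gamma$ in place of $g$.
\item $\Han_N(\Gamma)$ consists of the non-negative combinations of products of at most $N$ members of $\Gamma$, with repetition.
\end{compactitem}
The last cone is used in~\cite{CFG16} for linear $\Gamma$. Our bounds do not need this restriction.

\begin{definition}[Certificate]
The \emph{drift} of $\eta$ along a rule $\tau$ is the polynomial
\[
D_\tau\eta=\eta(\ell,x)-\E\,\eta(\ell',f(x))-1 .
\]
A \emph{Putinar certificate of degree $N$} is a family $\eta$ of polynomials of degree at most $N$, with $\eta(\bot,\cdot)=0$, such that $D_\tau\eta\in\Put_N(\Gamma)$ for every rule $\tau$. Its \emph{value} is $\eta(\ell_0,x_0)$. Schm\"udgen and Handelman certificates are defined in the same way. For a given type, $\UB_N$ is the infimum of the values at degree $N$.
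\end{definition}

Every certificate is a pRSM; the stop rules give $\eta\ge1$. A certificate of degree $N$ is a feasible solution of the convex program of~\cite{CFG16} with both degree parameters set to $N$. We say that the algorithm \emph{succeeds} when this program is feasible.

\section{Degree Bounds for the Synthesis Algorithm}\label{sec:upper}

Let $\Gamma_Q=\{1\pm x_i: i\le n\}$ and $H_N=\Han_N(\Gamma_Q)$. We treat two cases together.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Case & $\cP_N$ & $\cC_N(\Gamma)$ & \ $\Omega$\ \ & \ $s$\ \ \\ \hline
semidefinite & \ sums of squares of degree $\le N$\ \ & $\Put_N(\Gamma)$ & $2Q$ & $1$\\
linear & $H_N$ & $\Han_N(\Gamma)$ & $Q$ & $2$\\ \hline
\end{tabular}
\end{center}
In both cases $\cP_N\subseteq\cC_N(\Gamma)$, $\cP_N\cP_{N'}\subseteq\cP_{N+N'}$ and $\cP_N\,\cC_{N'}(\Gamma)\subseteq\cC_{N+N'}(\Gamma)$. Like every convex cone in a finite-dimensional space, these cones contain the integral of any integrable family of their members.

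\subsection{Two Positivity Lemmas}

The first lemma absorbs a bounded polynomial into a constant that does not grow with the degree (proof in Appendix~\ref{app:absorb}).

\begin{lemma}[Absorption]\label{lem:absorb}
Let $N\ge1$ and $|h|\le1$ on $\Omega$. Assume $\deg h\le N$ in the semidefinite case, and $h\in H_N$ in the linear case. Then $10^n-h\in\cC_{O(N)}(\Gamma_Q)$.
\end{lemma}

Call a map \emph{admissible} if its coordinates have degree at most $\Delta$ and norm at most $\Lambda$. The identity is admissible. Let $R=2^\Delta\Lambda$, so that admissible maps send $2Q$ into $RQ$. Let $\kappa=O(1)$ be a Lipschitz constant on $2RQ$ for all polynomials of degree at most $\Delta$ and norm at most $\Lambda$. The second lemma provides the kernels (proof in Appendix~\ref{app:kernel}).

\begin{lemma}[Kernels]\label{lem:kernel}
Let $\delta\in(0,1]$, let $k\ge1$ be an integer, and put $\rho=\delta/(1+\kappa)$ and $\omega=8ne^{-k}$. There are $N=O(k\delta^{-s})$, a finite measure $dy$ on a compact set $Y\subseteq2RQ$, and polynomials $K_y$ depending continuously on $y\in Y$, such that:
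\begin{compactitem}
\item[{\rm(K1)}] $K_y\ge0$ on $RQ$, and $K_y\circ f\in\cP_N$ for every admissible $f$.
\item[{\rm(K2)}] The polynomial $M=\int K_y\,dy$ satisfies $1-\omega\le M\le1$ on $RQ$. In the linear case, $M=1$.
\item[{\rm(K3)}] $\int_{|y-u|>\rho}K_y(u)\,dy\le\omega$ for all $u\in RQ$.
\item[{\rm(K4)}] For the constraints $\Gamma$ of any rule, let $Y_\Gamma=\{y\in Y:\min_{g\in\Gamma}g(y)<-\delta\}$. There is $h_\Gamma\in\cP_N$ with $h_\Gamma\le\omega$ on $\Omega$ and $h_\Gamma-\int_{Y_\Gamma}K_y\,dy\in\cC_N(\Gamma)$.
\end{compactitem}
\end{lemma}

\subsection{The Main Theorem}

\begin{theorem}[Upper Bounds]\label{thm:upper}
For every format there is a constant $C$ with the following property. Let $(P,I)$ be a bounded input of that format, let $\delta,\gamma\in(0,1]$, and suppose that $T_\delta\le T$ with $1\le T<\infty$. Then $(P,I)$ has
\begin{compactenum}
\item a Putinar, and hence a Schm\"udgen, certificate of degree at most $C\delta^{-1}\ln(2T/\gamma)$;
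\item a Handelman certificate of degree at most $C\delta^{-2}\ln(2T/\gamma)$.
\end{compactenum}
Both certificates have value at most $\ET_\delta+\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The certificate is a constant multiple of $\int V_\delta(\ell,y)K_y(x)\,dy$. Its drift is essentially an integral of the products $K_y(x)K_z(f(x))$, which lie in $\cP_{2N}$. Equation~\eqref{eq:bellman} controls the pairs $(y,z)$ for which the rule is $\delta$-enabled at $y$ and $|z-f(y)|\le\delta$. The other pairs contribute $O(Te^{-k})$, which Lemma~\ref{lem:absorb} absorbs.

\begin{remark}[Uniformity]
The constant $C$ does not depend on the number of labels, rules or constraints, or on the probabilities of the outcomes.
\end{remark}

\subsection{Consequences}

The following corollaries are proved in Appendix~\ref{app:cor}. The first is the qualitative content of Theorem~\ref{thm:upper}. It is the analogue, for the algorithm of~\cite{CFG16}, of the converse theorems in~\cite{NOW20,Xue26}.

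\begin{corollary}[Completeness]\label{cor:complete}
For each of the three types, a bounded input has a certificate iff $P_0$ terminates everywhere. In that case $\ET(P)\le\lim_N\UB_N\le\ET_0$, with equalities for the closed inputs of Remark~\ref{rem:closed}.
\end{corollary}

One cannot replace $P_0$ by $P$ here. The loop \textbf{while} $0<x\le1$ \textbf{do} $x:=-x$ \textbf{od} terminates, but its weakened version can stay at $x=0$ forever.

\begin{corollary}[Finite Distributions]\label{cor:finite}
Suppose that every rule has finitely many outcomes, each of probability at least $p>0$, and that $T_\delta<\infty$ for some $\delta\in(0,1]$. Then there are a Putinar certificate of degree $O(|L|\,\delta^{-n-1}\ln(2/p))$ and a Handelman certificate of degree $O(|L|\,\delta^{-n-2}\ln(2/p))$.
\end{corollary}

\begin{example}
Let $\delta\le\frac18$, and consider the loop with guard $x\le\frac12$ that tosses a fair coin to execute either $x:=x+4\delta$ or $x:=0$. Take the invariant $|x|\le1$ and $x_0=0$. An iteration has three steps, so an increment still gains at least $\delta$ in $P_\delta$, and $T_\delta<\infty$. Termination needs more than $1/(8\delta)$ increments in a row, so $T_\delta\ge2^{1/(8\delta)}$. Nevertheless Corollary~\ref{cor:finite} gives a Putinar certificate of degree $O(\delta^{-2})$.
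\end{example}

The last corollary does not mention perturbations.

\begin{corollary}[Noisy Loops]\label{cor:noise}
Let $\Gamma\supseteq\Gamma_Q$ and $S_t=\{x:g(x)\ge-t\text{ for all }g\in\Gamma\}$. Consider the program
\[
\textbf{\upshape while } x\in S_0 \textbf{\upshape\ do if } \star \textbf{\upshape\ then } x:=f_1(x)+r \textbf{\upshape\ else } x:=f_2(x)+r \textbf{\upshape\ fi od}
\]
with $x_0\in S_0$ and the invariant $Q$ at every label. Assume that $r$ is uniform on a box with non-empty interior, that always $f_i(S_0)+r\subseteq Q$, and that $\mathrm{vol}(S_t\setminus S_0)=O(t)$ as $t\to0$. If the loop terminates almost surely from every point of $S_0$, then
\[
\UB_N-\ET(P)=O(\ln N/N)\ \text{(Putinar)},\qquad O\big(\sqrt{\ln N/N}\big)\ \text{(Handelman)},
\]
with constants depending on the program. For one such loop, every pRSM of degree $N$ has value at least $\ET(P)+6/(N+2)$.
\end{corollary}

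\section{Lower Bounds}\label{sec:lower}

The running example shows that Theorem~\ref{thm:upper} is optimal up to the constant $C$ (proof in Appendix~\ref{app:lower}).

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $0<\delta\le\frac16$ and $T\ge24$. There are two bounded inputs of format $(1,1,2)$, each with seven labels, $T_\delta\le T$ and $\ET_\delta=\ET(P)$, such that the following holds for all $\gamma\in(0,1]$.
\begin{compactenum}
\item Every pRSM of the first input has degree at least $\frac1{6\delta}\ln\frac T{12}$. If its value is at most $\ET_\delta+\gamma$, its degree is at least $\frac1{6\delta}\ln\frac T{4\gamma}$.
\item Every Handelman certificate of the second input has degree at least $\frac1{6\delta^2}\ln\frac T{12}$. If its value is at most $\ET_\delta+\gamma$, its degree is at least $\frac1{6\delta^2}\ln\frac T{4\gamma}$.
\end{compactenum}
\end{theorem}

\begin{remark}[Comparison of the Three Cones]
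Item~1 assumes nothing about how the inequalities are proved. In the worst case over programs with given $\delta$, $T$ and $\gamma$, therefore, neither Schm\"udgen's cone nor quantifier elimination saves more than a constant factor in degree over Putinar's cone. Handelman's cone loses a factor of order $1/\delta$.
\end{remark}

\section{Conclusion and Future Work}

For bounded inputs of a fixed format, we determined the worst-case degree of Positivstellensatz termination proofs in terms of the tolerance $\delta$, the expected time $T$ and the accuracy $\gamma$. We did not optimize the dependence on the format, and we make no claim about the bit size of certificates. It remains open whether the logarithm in Corollary~\ref{cor:noise} is needed, and which programs with unbounded invariants admit similar bounds.

\appendix

\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}

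The operator $B_\delta$ is monotone, subadditive and positively homogeneous. Suppose that $\varphi_\delta(\ell,x)$ is bounded, non-negative and upper semicontinuous (usc) in $(\delta,x)$. Then so is $B_\delta\varphi_\delta$. Indeed, the supremum over a continuously varying compact ball is usc, expectation preserves this by Fatou's lemma, being $\delta$-enabled is a closed condition, and there are finitely many rules.

Hence $V^m_\delta$ and $u^m_\delta:=B_\delta^m1$ are usc in $(\delta,x)$. So $V_\delta$ and its suprema over $\delta$-balls are increasing limits of usc functions, and are Borel. The functions $u_\delta^m$ are non-increasing in $m$, and vanish outside $L\times2Q$ for $m\ge1$. Subadditivity gives $V_\delta^j\le u^1_\delta+\dots+u^j_\delta$. If $u^m_\delta\le\theta$, then $u^j_\delta\le\theta^{\lfloor j/m\rfloor}$. Therefore
\begin{equation}\label{eq:geom}
u^m_\delta\le\theta<1\quad\Longrightarrow\quad T_\delta\le m/(1-\theta).
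\end{equation}

Suppose that $\max u_0^m=1$ for all $m\ge1$. The nested compact sets $\{u_0^m=1\}$ then have a non-empty intersection $Z$. At a point of $Z$, for each $m$, some enabled rule satisfies $\E\,u_0^m(\ell',f(x))=1$. As there are finitely many rules, one rule does so for all $m$, and it leads into $Z$ almost surely. The set where a given rule has this property is closed. Choosing the first such rule defines a measurable scheduler that never stops, a contradiction.

Thus $\max u_0^m<1$ for some $m$. By semicontinuity and compactness, there are $\theta<1$ and $\delta_0>0$ with $u^m_\delta\le\theta$ for all $\delta\le\delta_0$. Now \eqref{eq:geom} bounds $T_\delta$ for these $\delta$.

Induction with \eqref{eq:bellman} gives $V_\delta\le V^j_\delta+T_\delta u^j_\delta$. So $V^j_\delta\to V_\delta$ uniformly in the configuration and in $\delta\le\delta_0$, and $V_\delta$ is usc in $(\delta,x)$ on this range. This gives $\limsup_{\delta\to0}\ET_\delta\le\ET_0$. Monotonicity gives $\ET_\delta\ge\ET_0$.\qed

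\section{Proof of Lemma~\ref{lem:absorb}}\label{app:absorb}

\noindent{\em The Semidefinite Case.}
We start from a cruder fact, proved by the Chebyshev-basis argument of~\cite{GdKV25}:
\begin{equation}\label{eq:crude}
\deg q\le D\ \text{ and }\ |q|\le(2D+2)^{-n}\text{ on }Q\quad\Longrightarrow\quad1+q\in\Put_{2D+1}(\Gamma_Q).
\end{equation}
Expand $q=\sum c_\alpha\Ch_\alpha$, where $\Ch_\alpha=\prod_i\Ch_{\alpha_i}(x_i)$ and $\sum_i\alpha_i\le D$. There are at most $(D+1)^n$ terms, and $|c_\alpha|\le2^n\max_Q|q|$. So $\sum|c_\alpha|\le1$, and it suffices to show that $1\pm\Ch_\alpha\in\Put_{2D+1}(\Gamma_Q)$. This follows from the identities
\begin{gather*}
1\pm\Ch_\alpha=\tfrac12(1\pm\Ch_\alpha)^2+\tfrac12\sum_i\big(1-\Ch_{\alpha_i}(x_i)^2\big)\prod_{j<i}\Ch_{\alpha_j}(x_j)^2,\\
1-\Ch_m(t)^2=(1-t^2)\big(\Ch_m'(t)/m\big)^2\quad(m\ge1),\\
1-t^2=\tfrac12(1+t)^2(1-t)+\tfrac12(1-t)^2(1+t).
\end{gather*}

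To obtain a constant independent of the degree, let
\[
p_{m,\phi}(t)=1+2\sum_{0<j<m}(1-j/m)\cos(j\phi)\,\Ch_j(t/2).
\]
The number $p_{m,\phi}(2\cos\theta)$ is the mean of the values of the Fej\'er kernel at $\theta+\phi$ and $\theta-\phi$. So $0\le p_{m,\phi}\le m$ on $[-2,2]$. In the de la Vall\'ee Poussin combination $2p_{2N,\phi}-p_{N,\phi}$, the factors $1-j/m$ combine to $1$ for all $j\le N$. Averaging over $\phi\in[0,2\pi]^n$ therefore gives the polynomial identities
\begin{align*}
h(x)&=\operatorname{avg}_\phi\ h(2\cos\phi_1,\dots,2\cos\phi_n)\prod_i(2p_{2N,\phi_i}-p_{N,\phi_i})(x_i),\\
3^n&=\operatorname{avg}_\phi\ \prod_i(2p_{2N,\phi_i}+p_{N,\phi_i})(x_i).
\end{align*}
Subtract and expand the products. Since $|h|\le1$ on $2Q$, this expresses $3^n-h$ as an integral of products $\prod_ip_i(x_i)$ against a non-negative measure of mass at most $2\cdot3^n$. Each $p_i$ has degree at most $2N$ and satisfies $0\le p_i\le2N$ on $[-2,2]$.

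For $|t|\ge2$, the extremal growth property of Chebyshev polynomials gives
\[
|p_i(t)|\le2N\,\Ch_{2N}(t/2)\le2N\,t^{2N}\le t^{4N}\le(2t/3)^{12N}.
\]
So for any integer $b\ge6$, the polynomial $\tilde p_i=p_i+(2t/3)^{2bN}$ is non-negative on $\R$, and hence a sum of squares. Replacing every $p_i$ by $\tilde p_i$ in the integral yields a sum of squares $\sigma$ of degree at most $D=2bnN$. On $Q$,
\[
|3^n-h-\sigma|\le2\cdot3^n\,n\,(2N+1)^{n-1}(2/3)^{2bN}.
\]
If $b$ is large enough in terms of $n$, the right side is at most $(2D+2)^{-n}$ for all $N\ge1$. By \eqref{eq:crude}, $3^n+1-h\in\Put_{2D+1}(\Gamma_Q)$. Finally, $3^n+1\le10^n$.

\smallskip\noindent{\em The Linear Case.}
Let $\beta^N_a(t)=\binom Nat^a(1-t)^{N-a}$. For $0\le j\le2N$, put $p_j=j/(2N)$. Degree elevation reads
\begin{equation}\label{eq:elev}
\beta^N_a=\sum_jc_{aj}\,\beta^{2N}_j,\qquad
c_{aj}=\frac{\binom Na\binom N{j-a}}{\binom{2N}j}=\beta^N_a(p_j)\,\frac{\beta^N_{j-a}(p_j)}{\beta^{2N}_j(p_j)} .
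\end{equation}
We claim that the last fraction is at most $10$. This is clear if $p:=p_j\in\{0,1\}$. Otherwise let $\sigma^2=Np(1-p)$. By Fourier inversion, the numerator is at most
\[
\frac1{2\pi}\int_{-\pi}^\pi|1-p+pe^{i\theta}|^N\,d\theta\le\frac1{2\pi}\int_{-\pi}^\pi e^{-2\sigma^2\theta^2/\pi^2}\,d\theta\le\min(1,1/\sigma).
\]
The binomial law with parameters $2N$ and $p$ has mean and mode $j$, and variance $2\sigma^2$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $6\sigma+1$ integers. So the denominator is at least $3/(4(6\sigma+1))$, and the fraction is at most $28/3$.

Now put $t_i=(1+x_i)/2$. Since $h\in H_N$, it is a non-negative combination of the products $\prod_i\beta^N_{a_i}(t_i)$. By \eqref{eq:elev}, its coefficient at $\prod_i\beta^{2N}_{j_i}(t_i)$ is at most $10^n$ times its value at $t=(p_{j_1},\dots,p_{j_n})$, hence at most $10^n$. The latter products sum to $1$. So $10^n-h\in H_{2nN}$.\qed

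\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Order each $\Gamma$. For $y\in Y_\Gamma$, let $g_y$ be the first member of $\Gamma$ with $g_y(y)<-\delta$.

\smallskip\noindent{\em The Semidefinite Case.}
Let $m$ be the least odd integer with $w:=3R/m\le\rho/4$, so that $m=O(1/\delta)$. As $\Ch_m$ is odd, $\chi(t)=(w/t)\,\Ch_m(t/(3R))$ is a polynomial. For $0<|t|\le3R$,
\[
|\chi(t)|=\frac w{|t|}\,\Big|\sin\Big(m\arcsin\frac t{3R}\Big)\Big|\le\min\Big(1,\frac w{|t|}\Big).
\]
For $|t|\le w$, the angle $m\arcsin(|t|/(3R))$ lies between $|t|/w$ and $\pi/2$, so $|\chi(t)|\ge2/\pi\ge1/2$. Let $J=\chi^{2k+2}/\int_{-3R}^{3R}\chi^{2k+2}$, a kernel of Jackson type. The denominator is at least $w4^{-k}/2$, while
\[
\int_{-3R}^{3R}t^{2k}\chi^{2k+2}\le w^{2k}\int_{-3R}^{3R}\chi^2\le4w^{2k+1}.
\]
Hence $\int_{-3R}^{3R}(t/\rho)^{2k}J\le8(2w/\rho)^{2k}\le8\cdot4^{-k}$.

Take $Y=2RQ$ with Lebesgue measure, and $K_y(u)=\prod_iJ(u_i-y_i)$. This is a square of degree $O(k/\delta)$, which gives (K1). For $u\in RQ$, the function $y\mapsto K_y(u)$ is a probability density on $u+3RQ$, and
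\begin{equation}\label{eq:moment}
\int_{u+3RQ}\big(|y-u|/\rho\big)^{2k}K_y(u)\,dy\le8n4^{-k}\le\omega .
\end{equation}
Since $u+\rho Q\subseteq Y\subseteq u+3RQ$, Markov's inequality gives (K2) and (K3).

For (K4), let $A_y=(1+g_y/|g_y(y)|)^{2k}$. This is a square. Moreover $A_y-1$ is a non-negative combination of powers of $g_y$, so it lies in $\Put_{2k\Delta}(\Gamma)$. For $x\in2Q$,
\[
A_y(x)=\Big(\frac{g_y(x)-g_y(y)}{g_y(y)}\Big)^{2k}\le\Big(\frac{\kappa|x-y|}{\delta}\Big)^{2k}\le\Big(\frac{|x-y|}\rho\Big)^{2k}.
\]
By \eqref{eq:moment}, $h_\Gamma=\int_{Y_\Gamma}K_yA_y\,dy$ satisfies (K4).

\smallskip\noindent{\em The Linear Case.}
The identity $2(1\pm uv)=(1+u)(1\pm v)+(1-u)(1\mp v)$ shows that $1\pm x^\alpha\in H_\Delta$ for every monomial of degree at most $\Delta$. Therefore
\begin{equation}\label{eq:norm}
\deg q\le\Delta\ \text{ and }\ \|q\|\le c\quad\Longrightarrow\quad c\pm q\in H_\Delta .
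\end{equation}
Put $m=\lceil2k\Lambda/\delta\rceil$, $\lambda=m(1+\kappa)/\Lambda$ and $b=\lceil\lambda^2R^2/(2k)\rceil$. Then $\lambda\rho\ge2k$ and $b=O(k/\delta^2)$. Let $Y$ be the grid of points with coordinates $y_i=R(2j_i/b-1)$, $j_i\in\{0,\dots,b\}$, with counting measure. Take the Bernstein kernel
\[
K_y(u)=\prod_i\binom b{j_i}\Big(\frac{R+u_i}{2R}\Big)^{j_i}\Big(\frac{R-u_i}{2R}\Big)^{b-j_i}.
\]
Then $M=1$, and (K1) follows from \eqref{eq:norm}.

Fix $u\in RQ$. Under the probability weights $K_y(u)$, each $y_i$ is the mean of $b$ independent $\{-R,R\}$-valued variables with expectation $u_i$. Hoeffding's lemma bounds the expectation of $e^{\pm\lambda(y_i-u_i)}$ by $e^{\lambda^2R^2/(2b)}\le e^k$. Summing over coordinates and signs,
\begin{equation}\label{eq:hoeff}
\sum_ye^{\lambda(|y-u|-\rho)}K_y(u)\le2n\,e^{k-2k}\le\omega .
\end{equation}
This gives (K3).

For (K4), let $A_y=(1+g_y/\Lambda)^m$. Then $A_y\in H_{m\Delta}$ by \eqref{eq:norm}, and $A_y-1\in\Han_m(\Gamma)$ by the binomial theorem. For $x\in Q$ we have $g_y(x)\le\kappa|x-y|-\delta\le(1+\kappa)(|x-y|-\rho)$. Since $1+g_y(x)/\Lambda\ge0$,
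\[
A_y(x)\le e^{mg_y(x)/\Lambda}\le e^{\lambda(|x-y|-\rho)}.
\]
By \eqref{eq:hoeff}, $h_\Gamma=\sum_{y\in Y_\Gamma}K_yA_y$ satisfies (K4).\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Apply Lemma~\ref{lem:kernel} with $k=\lceil\ln(288\,n\,10^nT^2/\gamma)\rceil$. Then
\[
N=O\big(\delta^{-s}\ln(2T/\gamma)\big),\qquad \xi:=9\cdot10^n\,T\omega\le\gamma/(4T).
\]
Write $V=V_\delta$, and define
\[
v_\ell=\int V(\ell,y)\,K_y\,dy,\qquad\eta(\ell,\cdot)=v_\ell/(1-\xi).
\]
These polynomials have degree at most $N$. Also $v_\bot=0$, and $0\le v_\ell\le T$ on $RQ$.

Fix a rule $\tau$ with label $\ell$ and constraints $\Gamma$, and let $G=Y\setminus Y_\Gamma$. We write $q\preceq q'$ if $q'-q\in\cC_{cN}(\Gamma)$, where $c$ is a sufficiently large constant depending only on the format.

\smallskip\noindent{\em Step 1: One Outcome.}
Fix an outcome $(\ell',f)$ of $\tau$, and put
\[
W(y)=1+\sup_{|z-f(y)|\le\delta}V(\ell',z)\le2T.
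\]
For all $y,z\in Y$ we have the inequality of real numbers
\[
1+V(\ell',z)\le\mathbf 1_{y\in G}\,W(y)+2T\,\mathbf 1_{|z-f(y)|>\delta}+2T\,\mathbf 1_{y\in Y_\Gamma}.
\]
Multiply it by $K_y\cdot(K_z\circ f)\in\cP_{2N}$, integrate over $y$ and $z$, and apply (K4) to the last term. With $M_f=M\circ f\in\cP_N$, this gives
\[
M\cdot(M_f+v_{\ell'}\circ f)\ \preceq\ M_f\,U+2T\,F+2T\,M_f\,h_\Gamma,
\]
where
\[
U=\int_GW(y)K_y\,dy,\qquad F=\iint_{|z-f(y)|>\delta}K_y\cdot(K_z\circ f)\,dy\,dz .
\]
Equivalently, $1+v_{\ell'}\circ f\preceq U+h$, with the error polynomial
\[
h=(1-MM_f)+(1-M)(v_{\ell'}\circ f)-(1-M_f)\,U+2T\,F+2T\,M_f\,h_\Gamma .
\]

\smallskip\noindent{\em Step 2: The Error.}
Let $x\in\Omega$, so that $x$ and $f(x)$ lie in $RQ$. If $|y-x|\le\rho$ and $|z-f(x)|\le\rho$, then $|z-f(y)|\le(1+\kappa)\rho=\delta$. So (K2) and (K3) give $0\le F(x)\le2\omega$. At $x$, the five terms of $h$ therefore lie in
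\[
[0,2\omega],\quad[0,T\omega],\quad[-2T\omega,0],\quad[0,4T\omega],\quad[0,2T\omega].
\]
Hence $|h|\le9T\omega$ on $\Omega$. In the semidefinite case, $\deg h\le2N$. In the linear case, the first three terms vanish identically, so $h\in H_{2N}$. In both cases Lemma~\ref{lem:absorb}, applied to $h/(9T\omega)$, gives $h\preceq\xi$. Thus
\begin{equation}\label{eq:outcome}
1+v_{\ell'}\circ f\ \preceq\ \int_GW(y)K_y\,dy+\xi .
\end{equation}

\smallskip\noindent{\em Step 3: Expectation.}
For $y\in G$, the rule $\tau$ is $\delta$-enabled at $(\ell,y)$. So $\E\,W(y)\le V(\ell,y)$ by \eqref{eq:bellman}. Take the expectation of \eqref{eq:outcome} over the outcome; all coefficients involved are bounded and measurable. Since $K_y\in\cP_N$ and $V\ge0$,
\[
1+\E[v_{\ell'}\circ f]\ \preceq\ \int_G\E\,W(y)\,K_y\,dy+\xi\ \preceq\ v_\ell+\xi .
\]
Consequently
\[
D_\tau\eta=\frac{v_\ell+\xi-1-\E[v_{\ell'}\circ f]}{1-\xi}\in\cC_{cN}(\Gamma).
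\]
As $\tau$ was arbitrary, $\eta$ is a certificate of degree $cN$.

\smallskip\noindent{\em Step 4: The Value.}
We have $x_0\in Q$ and $\rho\le\delta$. By (K2) and (K3), $v_{\ell_0}(x_0)\le\ET_\delta+T\omega\le\ET_\delta+\gamma/4$. Division by $1-\xi$ adds at most $T\xi/(1-\xi)\le\gamma/3$.\qed

\section{Proofs of the Corollaries}\label{app:cor}

\noindent{\bf Corollary~\ref{cor:complete}.}
If $P_0$ terminates everywhere, Proposition~\ref{prop:robust} and Theorem~\ref{thm:upper} give certificates of all three types with value at most $\ET_\delta+\gamma$, for all small $\delta,\gamma>0$. Hence $\lim_N\UB_N\le\ET_0$. The inequality $\ET(P)\le\UB_N$ is the soundness theorem of~\cite{CFG16}.

Conversely, let $\eta$ be a certificate. A run of $P_0$ that makes at least one step keeps its valuation in $RQ$, where $\eta$ is bounded. Every step lowers $\eta$ by at least one in expectation. So the expected number of steps is at most $2\max_{\ell,\,x\in RQ}|\eta(\ell,x)|$.\qed

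\medskip\noindent{\bf Corollary~\ref{cor:finite}.}
Partition $L\times2Q$ into $m=|L|\lceil8/\delta\rceil^n$ cells, each with a single label and diameter at most $\delta/2$. In the notation of Appendix~\ref{app:robust}, let $Z_j=\{u^j_{\delta/2}=1\}$ for $j\ge1$. These sets are nested.

Suppose that $Z_{m+1}\ne\emptyset$. Then $Z_j$ and $Z_{j+1}$ meet the same cells for some $j\le m$. At each point of $Z_{j+1}$, there is a $(\delta/2)$-enabled rule all of whose outcomes land within $\delta/2$ of $Z_j$, and hence within $\delta$ of $Z_{j+1}$. By induction, $V^i_\delta\ge i$ on $Z_{j+1}$ for all $i$. This contradicts $T_\delta<\infty$, so $Z_{m+1}=\emptyset$.

By induction on $j$, the values of $u^j_{\delta/2}$ lie in $[0,1-p^j]\cup\{1\}$. Hence $u^{m+1}_{\delta/2}\le1-p^{m+1}$, and \eqref{eq:geom} gives $T_{\delta/2}\le(m+1)p^{-m-1}$. Apply Theorem~\ref{thm:upper} with $\delta/2$ and $\gamma=1$.\qed

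\medskip\noindent{\bf Corollary~\ref{cor:noise}.}
Here constants may depend on the program. Let $v(x)$ be the worst-case expected termination time from the loop head. It equals $V_0$ at the loop head for $x\in S_0$, and equals $1$ elsewhere. The hypothesis implies that $P_0$ terminates everywhere, so $v$ is bounded by Proposition~\ref{prop:robust}.

Put $h_i(x)=\E\,v(f_i(x)+r)$ and $h=\max(h_1,h_2)$, so that $v=1+\mathbf 1_{S_0}(2+h)$. Since $v$ is bounded and $r$ is uniform on a box, the $h_i$ are Lipschitz on bounded sets. Define $\varphi$ to be $1+\mathbf 1_{S_\delta}(2+h)$ at the loop head, $2+h$ at the demonic branch, $1+h_i$ at the $i$-th assignment, and $0$ at $\bot$. We claim that for some constant $c$, every $\delta$-enabled rule satisfies
\[
1+\E\sup_{|z-f(x)|\le\delta}\varphi(\ell',z)\le\varphi(\ell,x)+c\delta .
\]
For rules leading to $\bot$, this holds because $\varphi(\ell,x)\ge1$. For the loop entry and the demonic branch, it follows from the Lipschitz property. For the $i$-th assignment, let $y=f_i(x)+r$. The supremum is at most $v(y)+O(\delta)$ if $y\in S_0$, and equals $1=v(y)$ if $y\notin S_{(1+\kappa)\delta}$. The remaining event has probability $O(\delta)$, and $\varphi$ is bounded. This proves the claim.

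For $c\delta\le\frac12$, the function $\varphi'=\varphi/(1-c\delta)$ thus satisfies $B_\delta(1+\varphi')\le\varphi'$, so $V_\delta\le\varphi'$. Hence $T_\delta=O(1)$ and $\ET_\delta\le\ET(P)+O(\delta)$. The two rates follow from Theorem~\ref{thm:upper} with $\gamma=\delta=(c'\ln N/N)^{1/s}$, for a large constant $c'$.

For the last assertion, take $n=1$, $S_0=[0,1]$, $f_1=f_2=0$ and $r$ uniform on $[-1,1]$. Then $\ET(P)=7$. Let $q$ be the loop-head polynomial of a pRSM of degree $N$, and let $\mu=\E\,q(r)$. Then $q\ge1$ on $[-1,1]$ and $q\ge3+\mu$ on $[0,1]$.

Let $j\in\{N+1,N+2\}$ be odd. The Gauss--Legendre rule with $j$ nodes computes $\mu$ exactly. It is symmetric and has positive weights. With $\mathrm{Leg}_j$ denoting the Legendre polynomial, the normalized weight of the node $0$ is
\[
w=\mathrm{Leg}_j'(0)^{-2}=\big(j\,\mathrm{Leg}_{j-1}(0)\big)^{-2}\ge1/j,
\]
because $|\mathrm{Leg}_{2i}(0)|=4^{-i}\binom{2i}i\le(2i+1)^{-1/2}$. Hence $\mu\ge\frac{1+w}2(3+\mu)+\frac{1-w}2$. This gives $\mu\ge4+6w$, and so $q(x_0)\ge7+6/(N+2)$.\qed

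\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both inputs are Example~\ref{ex:run} with $a=3\delta$ and $p=6/T$. They differ only in the law of $r$. By Example~\ref{ex:pert}, $T_\delta\le T$ and $\ET_\delta=\ET(P)=5/p-1$.

\smallskip\noindent{\em Two Slack Polynomials.}
Let $\eta$ be a pRSM, and write $\eta_i=\eta(i,\cdot)$. Chaining the inequalities at labels 1--4 gives
\[
\eta_1(x)\ge b:=3+p\,\eta_1(0)+(1-p)\,\E\,\eta_5(r)\qquad\text{for }a\le|x|\le1 .
\]
Put $q_1=\eta_1-b$ and $q_2=\eta_5-\eta_1-2$. The polynomial $q_2$ is the sum of the drifts along $5\to6$ and $6\to1$. So $q_1(r)\ge0$ and $q_2(r)\ge0$. Let
\[
\sigma=\E\,q_1(r)+\E\,q_2(r)=\E\,\eta_5(r)-b-2,\qquad A=b-\eta_1(0).
\]
Substituting into the definition of $b$ yields
\begin{equation}\label{eq:A}
A=\frac{3+(1-p)(2+\sigma)}p=\ET(P)-1+\frac{1-p}p\,\sigma\ \ge\ \frac{3+\sigma}{2p}.
\end{equation}
We have $q_1(0)=-A$. The branch through label~7 gives $\eta_5(0)\ge2+\eta_1(a)\ge2+b$, so $q_2(0)\ge A$. Since $\eta_1(0)\ge1$, the value of $\eta$ satisfies $\eta_1(1)\ge b\ge1+A\ge\ET(P)+\sigma$. So $\sigma\le\gamma$ whenever the value is at most $\ET_\delta+\gamma$.

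Let $N$ be the degree, and let $s=1$ for item~1 and $s=2$ for item~2. We show below that
\begin{equation}\label{eq:growth}
A\le\sigma\,e^{6\delta^sN}.
\end{equation}
With \eqref{eq:A}, this gives $\sigma>0$ and $e^{6\delta^sN}\ge\frac T{12}\big(1+\frac3\sigma\big)$. All four bounds of the theorem follow.

\smallskip\noindent{\em The First Input.}
Put
\[
w_0=\frac{1-a}{1+a},\qquad\psi(w)=\frac{1+a^2}2-\frac{1-a^2}4\Big(w+\frac1w\Big).
\]
Then $\psi(w_0)=0$, and $\psi$ maps the unit circle onto $[a^2,1]$. Let $\theta\in[0,2\pi]$ have the Poisson density $(1-w_0^2)/(2\pi|e^{i\theta}-w_0|^2)$. Let $r=\pm\sqrt{\psi(e^{i\theta})}$, with an independent fair sign.

Write $\frac12(q_1(x)+q_1(-x))=\tilde q(x^2)$, where $\deg\tilde q\le m:=\lfloor N/2\rfloor$. Then $\tilde q\ge0$ on $[a^2,1]$ and $\tilde q(0)=-A$. The function $F(w)=w^m\tilde q(\psi(w))$ is a polynomial, so Poisson's formula gives
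\[
w_0^m\,A=|F(w_0)|\le\E\,|F(e^{i\theta})|=\E\,\tilde q(r^2)=\E\,q_1(r)\le\sigma .
\]
As $\ln(1/w_0)\le2a/(1-a)\le12\delta$, this proves \eqref{eq:growth} for $s=1$.

\smallskip\noindent{\em The Second Input.}
Let $r=\pm a$ with a fair sign, and let $\eta$ be a Handelman certificate of degree $N$. The rules at labels 5 and 6 have constraints $\{1+x,1-x\}$. So $q_2$ is a non-negative combination of products $\pi=(1+x)^i(1-x)^j$ with $i+j\le N$. Each such product has $\pi(0)=1$ and
\[
\E\,\pi(r)\ge\sqrt{\pi(a)\pi(-a)}\ge(1-a^2)^{N/2}\ge e^{-6\delta^2N},
\]
where we used $-\ln(1-a^2)\le\frac43a^2=12\delta^2$. Hence
\[
\sigma\ge\E\,q_2(r)\ge e^{-6\delta^2N}q_2(0)\ge e^{-6\delta^2N}A,
\]
which is \eqref{eq:growth} for $s=2$.\qed

\end{document}
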